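\documentclass[a4paper,12pt,reqno]{amsproc}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}[Lem]{Corollary}
\newtheorem{Ass}[Lem]{Assumption}
\theoremstyle{definition}
\newtheorem{Def}[Lem]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}[Lem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mrd}{\mathrm{d}}

\title[Reconstruction from the Euler path]{Reconstructing almost every finite metric space\\ from its Euler path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Euler characteristic curve is the cheapest persistence path, and is usually regarded as the least discriminative. We prove that for almost every ordering of the distances between $n$ points, this one curve determines the whole Vietoris--Rips filtration up to relabelling, apart from a vanishing proportion of scales at either end. The Euler curve of a skeleton of fixed dimension, which is computable in polynomial time, has the same property for arbitrary metric spaces whose distances carry independent Laplace noise of any fixed size.
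\end{abstract}

\maketitle

\section{Introduction}

Topological data analysis describes a finite metric space by the way in which its homology changes with scale. Chevyrev, Nanda and Oberhauser~\cite{CNO} encode this information as a \emph{persistence path}, and take the signature of that path as a feature map. Their embeddings sit along a chain of forgetful maps
\[
\text{metric space}\longrightarrow\text{barcode}\longrightarrow\text{Betti path}\longrightarrow\text{Euler path}.
\]
None of these maps is injective. The Euler path can be found by counting simplices, and~\cite{CNO} treats it as a way to buy computability at the expense of discriminative power. Yet their experiments show little sign of the loss, and they point out that for random metric spaces the expected Euler curve is a good predictor of the Betti numbers~\cite{Kahle}. This raises the question of how much the Euler path forgets about a \emph{typical} input. We show that it forgets almost nothing: with high probability, all three arrows can be reversed.

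\subsection*{Reconstruction from the Euler path}
List the $N=\binom n2$ pairs of points by increasing distance. Each of the $N!$ possible lists, or \emph{order types}, occurs for some metric. Let $G_j$ be the graph formed by the first $j$ pairs, and $\chi_j$ the Euler characteristic of its clique complex. Our results cover two kinds of input.

\begin{description}
\item[Typical spaces] There is a sequence $\eps_n\to0$ such that, for all but a fraction $o(1)$ of order types, the integers $\chi_1,\dots,\chi_N$ determine all the graphs $G_j$ with $\eps_nN\le j\le(1-\eps_n)N$, up to a single permutation of the points. Uniqueness holds among \emph{all} order types (Theorem~\ref{thm:order}). In particular the barcodes on this range of scales are determined exactly, in every degree and over every field.
\item[Noisy spaces] Take any metric space of bounded diameter, and add independent Laplace noise of arbitrarily small fixed scale to its distances. With high probability the Euler curve of the $40$-skeleton determines the noisy filtration on any fixed bounded range of scales (Theorem~\ref{thm:main}). The decoder does not depend on the space. Consequently a single curve, computed from a large noisy sample, distinguishes any two non-isomorphic compact metric measure spaces (Corollary~\ref{cor:mm}).
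\end{description}

The proof has two parts. We first show that the jumps of the Euler curve behave like hash values: once a moderately dense $G_j$ is known, the next jump identifies the next edge. This leaves the main difficulty, which is to get started. The early jumps carry little information, so exponentially many candidates for $G_j$ remain, and they come with no correspondence between their vertices and the true ones. We show that a candidate which keeps reproducing the observed jumps must be close to a relabelling of the truth, and then that it must be closer still, until the two coincide.

\subsection*{Complexity}
The Euler curve of the $D$-skeleton is one of the generalised simplex embeddings of~\cite[Sec.~3.3]{CNO}. It takes $O(n^{D+1})$ operations and no linear algebra. Our theorems hold for every $D\ge40$; we have not optimised this number, but they are false for $D\le3$. They concern the information in the exact curve, and we do not claim that decoding is efficient or stable.

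\subsection*{Related work}
Known inverse theorems typically use a large family of topological summaries, indexed by directions~\cite{TMB} or by labelled subsets of the data~\cite{SWB}. The closest result for a single summary is due to Beers, Harrington, Leygonie, Lim and Theran~\cite{BHLLT}: a generic point cloud in $\RR^d$ is determined by its full Vietoris--Rips barcode if its graph of critical edges is globally rigid. That argument rests on algebraic relations between Euclidean distances. Our distances satisfy no such relations, and the combinatorics is recovered from the integer heights of the jumps. In the opposite direction, the limiting \emph{expected} Euler curve of a Euclidean sample sees only the excess mass of the sampling density~\cite{FH}. Betti curves of order types are used in~\cite{GPCI} to tell geometric matrices from random ones.

Section~\ref{sec:hash} uses Janson's orthogonal decomposition~\cite{Janson} and the decoupling method which Berkowitz~\cite{Berkowitz} and Sah and Sawhney~\cite{SS} developed for counts of a fixed subgraph. The additional issue here is that the Euler characteristic has unbounded degree and alternating signs. Lemma~\ref{lem:two} is a robust relative of Whitney's theorem on line graphs~\cite{Whitney}.

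\section{Background}

\subsection{Weightings and Euler curves}
Let $V=\{1,\dots,n\}$. A \emph{pair} is a two-element subset of $V$, a graph is a set of pairs, and $G+A$ denotes symmetric difference. The \emph{link} $L_G(T)$ of $T\subset V$ is the set of vertices adjacent in $G$ to every vertex of $T$. For $K\le\infty$ put
\[
Z_K(G)=\sum_{S\text{ a clique of }G,\ |S|\le K}(-1)^{|S|},
\]
with the empty clique included. For disjoint pairs $e,f$, counting the cliques that contain both gives
\begin{multline}\label{eq:second}
Z_K(G+e+f)-Z_K(G+e)-Z_K(G+f)+Z_K(G)\\
=\pm\mathbf 1\{f\subset L_G(e)\}\;Z_{K-4}\big(G[L_G(e\cup f)]\big).
\end{multline}

A \emph{weighting} $w$ assigns a number $w_e\in[0,1]$ to each pair. Then $1+w$ is a metric on $V$, and its Vietoris--Rips complex at scale $1+t$ is the clique complex of $G_w(t)=\{e:w_e\le t\}$. The \emph{Euler curve} of $w$ is
\[
\chi_w(t)=1-Z_{D+1}(G_w(t)),
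\]
the Euler characteristic of the $D$-skeleton. The usual Euler curve is the case $D=\infty$.

A random weighting is \emph{$B$-diffuse} if the $w_e$ are independent and each has a density on $[0,1]$ with values in $[1/B,B]$. The densities may differ from pair to pair. For $B=1$ the weights are uniform, and so is the order type.

\begin{Ass}\label{ass}
The parameters $B$ and $D$ are fixed. Either $40\le D<\infty$ and $B\ge1$, or $D=\infty$ and $B=1$.
\end{Ass}

\subsection{Probabilistic tools}
We write $C,c$ for positive constants which may change from line to line, and take $n$ large. An event is \emph{overwhelmingly likely} if its complement has probability smaller than every fixed negative power of $n$. We use three standard inequalities.

\begin{description}
\item[Hypercontractivity] If $f$ is a polynomial of bounded degree in independent Bernoulli variables whose means are bounded away from $0$ and $1$, then $\|f\|_r\le C_r\|f\|_2$ for all $r<\infty$~\cite[Thm.~10.21]{OD}. Hence $|f|\le n^\theta\|f\|_2$ is overwhelmingly likely for each $\theta>0$, and $\PP(|f|\ge\|f\|_2/2)\ge c$ by the Paley--Zygmund inequality.
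\item[Esseen's inequality] $\PP(|X|\le1/\Theta)\le C\Theta^{-1}\int_0^\Theta|\EE e^{i\theta X}|\,\mrd\theta$ for every real random variable $X$ and $\Theta>0$~\cite{Esseen}.
\item[Decoupling] Let $X,X_1,\dots,X_k$ be independent random vectors and $f$ a real function of them. Let $\nabla_if$ be $f$ minus its value with $X_i$ replaced by an independent copy $X_i'$. Then $|\EE e^{if}|^{2^k}\le\EE\,|\EE_Xe^{i\nabla_1\cdots\nabla_kf}|$~\cite[Lem.~2.9]{SS}.
\end{description}

\section{From graphs to integers}\label{sec:hash}

We show here that Euler characteristics of dense random graphs rarely coincide. In the first two subsections, $G$ is a random graph on $m$ vertices whose edge indicators $x_e$ are independent with means $p_e\in[\eps,1-\eps]$. Either $37\le K<\infty$, or $K=\infty$ and all $p_e$ equal one number $p$. Constants may depend on $\eps$ and $K$, and $m$ plays the role of $n$.

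\subsection{The orthogonal expansion}
Substituting $x_e=p_e(1+y_e)$, where $y_e$ has mean zero, gives
\begin{equation}\label{eq:expand}
Z_K(G)=\sum_Ha_{V(H)}\prod_{e\in H}y_e,\qquad
a_T=\sum_{S\supset T,\ |S|\le K}(-1)^{|S|}\prod_{e\subset S}p_e .
\end{equation}
Here $H$ runs over sets of pairs and $V(H)$ is their union. The terms are orthogonal in $L^2$.

\begin{Lem}\label{lem:coeff}
There is a constant $J\ge38$ such that, for large $m$, one can find $u\in\{37,38\}$ and $a>0$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $ca\le|a_T|\le Ca$ when $|T|=u$.
\item $|a_T|\le a\,m^{u-|T|+o(1)}$ when $u<|T|\le J$.
\item The sum of the terms of \eqref{eq:expand} with $|V(H)|>J$ has $L^2$ norm at most $am^{-7}$.
\end{enumerate}
\end{Lem}

\begin{proof}
If $K<\infty$, the sets of size $K$ dominate $a_T$, so $|a_T|\asymp m^{K-|T|}$ for $|T|\le K$. Take $u=37$, $a=m^{K-37}$ and $J=K+1$.

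Let $K=\infty$ and $P_m(z)=\sum_j\binom mjp^{\binom j2}(-z)^j$. For $|T|=j$ we have $a_T=a_j:=P_m^{(j)}(1)/(m)_j$, where $(m)_j$ is the falling factorial. Moreover
\[
P_m(z)=P_{m-1}(z)-zP_{m-1}(pz),\qquad P_m'(z)=-mP_{m-1}(pz).
\]
It is known that $P_m$ has real roots~\cite{BDM}. We need that they are positive and that consecutive ratios exceed $1/p$. If this holds for the roots $z_1<\dots<z_{m-1}$ of $P_{m-1}$, the recurrence shows that $P_m$ has sign $(-1)^i$ at both $z_i$ and $z_i/p$. So $P_m$ has a root in each of $(0,z_1)$, $(z_i/p,z_{i+1})$ and $(z_{m-1}/p,\infty)$, which completes the induction. The reciprocals of the roots sum to $m$, so every root is at least $1/m$.

The polynomial $g=P_m^{(37)}$ is a multiple of $P_{m-37}(p^{37}z)$, so its roots also have ratios exceeding $1/p$ and are at least $1/m$. At most one lies in $(p^{1/2},p^{-1/2})$. Discard that root, or any root if there is none, and call the others $r_0<r_1<\cdots$. Then $r_i\ge p^{-i}/m$ and $|r_i-1|\ge c\max(1,r_i)$, whence
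\[
\sum_{i'\ge i}|r_{i'}-1|^{-1}\le\Lambda\min(1,mp^i),\qquad\Lambda=C\log m .
\]
The coefficients of $\prod_i(1-z/(r_i-1))=\sum_lb_lz^l$ therefore satisfy $|b_l|\le\Lambda^l\prod_{i<l}\min(1,mp^i)$. Write $g(1+z)=\sum_lg_lz^l$ and $A=\max(|g_0|,|g_1|)$, which is positive since the roots are simple. From $g(1+z)=(g_0+(g_1-g_0b_1)z)\sum_lb_lz^l$ we get
\begin{equation}\label{eq:gl}
|g_l|\le3A\Lambda^l\prod_{i=0}^{l-2}\min(1,mp^i).
\end{equation}
Now $a_{37+l}=l!\,g_l/(m)_{37+l}$. Choose $u\in\{37,38\}$ with $|g_{u-37}|=A$, and put $a=|a_u|\ge Am^{-38}$. This gives (i) and (ii).

Let $j=37+l\ge80$ and $\mu=\log_{1/p}m$. By \eqref{eq:gl} and $\binom mj\ge(m/j)^j$, the terms with $|V(H)|=j$ have total squared norm at most
\[
\binom mja_j^2\,p^{-\binom j2}\le g_l^2\,j^j\prod_{i<j}(mp^i)^{-1}
\le A^2(Cj\Lambda^2)^j\,p^{\sum_{i=0}^{l-2}|i-\mu|}.
\]
In the last step each of the $38$ factors with $i\ge l-1$ was bounded by $p^{-j}$. The exponent of $p$ is at least $cj\max(j,\mu)$, whereas $\log(Cj\Lambda^2)=o(\max(j,\mu))$ uniformly in $j$. The whole expression is thus at most $A^2m^{-cj}$, and (iii) holds for a large constant $J$.
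\end{proof}

\subsection{Anti-concentration}

\begin{Lem}\label{lem:anti}
Let $M$ be a set of at least $cm$ vertices. Let $Y$ be a function of the $x_e$ with $e\not\subset M$ and of randomness independent of $G$. Then $\PP(Z_K(G)=Y)\le Cm^{-14}$.
\end{Lem}

\begin{proof}
Take $u,J,a$ from Lemma~\ref{lem:coeff}, put $k=u-2\ge35$, and let $aQ$ be the sum of the terms of \eqref{eq:expand} with $|V(H)|\le J$. By (iii) and Chebyshev's inequality it suffices to bound $\PP(|Q-Y/a|\le1)$. Set
\[
s_0=\lceil m^{1/(10J)}\rceil,\qquad\Theta=s_0^{-1/4}m^{-k/20}.
\]
We show that the characteristic function of $Q-Y/a$ is smaller than every fixed negative power of $m$, uniformly for $\Theta m^{-2k/5}\le\theta\le\Theta$. Since $2k/5\ge14$, Esseen's inequality then proves the lemma.

For such $\theta$, choose an integer $s\in[m^{1/10}/2,m^{9/10}]$ with $\theta s^{k/2}\asymp s_0^{-1/4}$. Inside $M$ choose disjoint sets $\{o\},V_0,V_1,\dots,V_k$, with $|V_0|=s_0$ and $|V_i|=s$ for $i\ge1$. Let $X_i=(x_{ov})_{v\in V_i}$. Differencing removes $Y$, so by decoupling it is enough to show that $|\EE_{X_0}e^{i\theta\nabla Q}|\le2e^{-c\sqrt{s_0}}$ is overwhelmingly likely, where $\nabla=\nabla_1\cdots\nabla_k$.

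Only those $H$ that involve all of $X_0,\dots,X_k$ contribute to the dependence of $\nabla Q$ on $X_0$. They have at least $u$ vertices. Those with exactly $u$ vertices consist of a star $ov_0,\dots,ov_k$ with $v_i\in V_i$, together with any set of pairs $v_iv_j$. Summing over these sets, we find that up to a term not involving $X_0$,
\[
\nabla Q=\sum_{v\in V_0}\Gamma_v\,x_{ov}+\mathcal E,\qquad
\Gamma_{v_0}=\sum_{v_1,\dots,v_k}c_{v_0\dots v_k}\,\xi_{v_1}\cdots\xi_{v_k}\prod_{0\le i<j\le k}x_{v_iv_j}.
\]
Here $\xi_v=x_{ov}-x'_{ov}$, the coefficients are deterministic with absolute value $\asymp1$ by (i), and $\mathcal E$ comes from the $H$ with more than $u$ vertices.

\emph{The main term.} Put $\alpha_v=\theta\Gamma_v$. The summands of $\Gamma_v$ are orthogonal, so $\|\alpha_v\|_2\le Cs_0^{-1/4}$, and it is overwhelmingly likely that all $|\alpha_v|\le1$. By the bounded differences inequality, with probability $1-e^{-cs}$ there are at least $cs^k$ cliques $(v_1,\dots,v_k)\in V_1\times\dots\times V_k$ on which $\xi$ does not vanish. Condition on such values of $\xi$ and of the edges inside $V_1\cup\dots\cup V_k$. The $\Gamma_v$ become independent polynomials of degree $k$, each with at least $cs^k$ top-degree coefficients of size $\asymp1$. Each has second moment at least $cs^k$, so $|\Gamma_v|\ge cs^{k/2}$ with probability at least $c$. Hence $\sum_v\alpha_v^2\ge c\sqrt{s_0}$ is overwhelmingly likely.

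\emph{The error term.} At most $Cs_0s^km^{j-u}$ of the relevant $H$ have $j$ vertices. So (ii) gives $\|\theta\mathcal E\|_2\le s_0^{1/4}m^{-1/2+o(1)}$. As a polynomial in $(y_{ov})_{v\in V_0}$, the variable $\theta\mathcal E$ has at most $s_0^J\le2m^{1/10}$ coefficients, each obeying the same $L^2$ bound. By hypercontractivity, it is overwhelmingly likely that the absolute values of its coefficients as a polynomial in $X_0$ sum to at most $m^{-1/3}$.

On these events, expand $e^{i\theta\mathcal E}$ as a power series. A monomial of its $l$-th term involves at most $lJ$ of the variables $x_{ov}$, and every other variable contributes a factor $|\EE e^{i\alpha_vx_{ov}}|\le e^{-c\alpha_v^2}$. Therefore
\[
|\EE_{X_0}e^{i\theta\nabla Q}|\le\sum_{l\ge0}\frac{m^{-l/3}}{l!}\exp\Big(clJ-c\sum_v\alpha_v^2\Big)\le2e^{-c\sqrt{s_0}}.\qedhere
\]
\end{proof}

\subsection{Regular weightings}
From now on $K=D+1$, $Z=Z_K$ and $q=1/(10B)$.

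\begin{Def}
A graph $G$ on $V$ is {\bf separating} if the map $A\mapsto Z(G+A)$ is injective on sets of at most two pairs, and $Z_{K-4}(G[L_G(T)])\ne0$ for every set $T$ of four vertices. It is {\bf mixed} if the following hold.
\begin{enumerate}[label=(M\arabic*)]
\item For disjoint $T_1,T_2\subset V$ with $1\le l=|T_1|+|T_2|\le\log\log n$, between $q^ln$ and $(1-q)^ln$ of the other vertices are adjacent to all of $T_1$ and none of $T_2$.
\item Between disjoint $S_1,S_2\subset V$, the edges and the non-edges each number at least $q|S_1||S_2|-n^{5/3}$.
\item If a permutation $\sigma$ moves $j$ vertices, then $|G+\sigma G|\ge qjn/10-n^{5/3}$.
\end{enumerate}
\end{Def}

Property (M3) is a form of the familiar robust asymmetry of random graphs~\cite{KSV}. By \eqref{eq:second}, the second difference of $Z$ at a separating graph, along disjoint pairs $e$ and $f$, is non-zero exactly when $f\subset L_G(e)$.

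\begin{Def}
A weighting is {\bf $\eps$-regular} if its weights are more than $2n^{-5}$ apart, $G_w(t)$ is separating for $t\in[\eps/3,1-\eps/3]$ and mixed for $t\in[1/5,4/5]$, and for every vertex $v$ and interval $I\subset[0,1]$,
\begin{equation}\label{eq:growth}
|I|n/B-n^{2/3}\le\#\{e\ni v:w_e\in I\}\le B|I|n+n^{2/3}.
\end{equation}
\end{Def}

Call the multiples of $n^{-5}$ \emph{grid times}. If the weights are more than $2n^{-5}$ apart, then each $G_w(t)$ also occurs at a grid time next to $t$.

\begin{Lem}\label{lem:regular}
For each $\eps>0$, a $B$-diffuse weighting is $\eps$-regular with probability $1-o(1)$, uniformly in its law.
\end{Lem}

\begin{proof}
The spacing condition fails with probability $O(1/n)$, so we may work at grid times. Properties (M1), (M2) and \eqref{eq:growth} follow from Hoeffding's inequality and a union bound. So does (M3), as follows. A permutation $\sigma$ moving $j$ vertices moves at least $j(n-2)/2$ pairs. These contain at least $j(n-2)/6$ disjoint couples $\{e,\sigma e\}$, and independently each couple has exactly one member in $G$ with probability at least $q$. A deviation of $n^{5/3}$ has probability at most $e^{-n^{4/3}}$, far below $1/n!$.

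It remains to bound by $Cn^{-14}$ the probability of each of the $O(n^8)$ coincidences excluded by separation, at each of the $O(n^5)$ relevant grid times. For $Z_{K-4}(G[L_G(T)])=0$, condition on the pairs meeting $T$. It is overwhelmingly likely that $|L_G(T)|\ge cn$, and Lemma~\ref{lem:anti} applies since $K-4\ge37$.

Next let $A\ne A'$ be sets of at most two pairs, let $T$ be the union of all these pairs, and pick $e\in A+A'$. Sorting cliques by their intersection with $T$ gives
\[
Z(G+A)-Z(G+A')=\sum_{S\subset T}c_S\,Z_{K-|S|}\big(G[L_G(S)\setminus T]\big),
\]
where $c_S$ depends only on $G[T]$, vanishes for $|S|\le1$, and is $\pm1$ for $S=e$. Condition on the pairs meeting $T$. Let $M$ be the set of vertices outside $T$ whose set of neighbours in $T$ is exactly $e$; it is overwhelmingly likely that $|M|\ge cn$. This set meets $L_G(S)$ only when $S\subset e$, so the pairs inside $M$ affect only the term $S=e$. Apply Lemma~\ref{lem:anti} to that term.
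\end{proof}

Fix grid times $\eps_n\ge1/\log n$ which tend to zero so slowly that Lemma~\ref{lem:regular} holds with $\eps=\eps_n$. From now on \emph{regular} means $\eps_n$-regular.

\section{From integers to vertices}\label{sec:copy}

Suppose that one filtration is trying to reproduce the Euler curve of another. We show that it can have a good chance of succeeding for a while only if the two current graphs are nearly isomorphic. Constants in this section depend only on $B$.

\subsection{The copying process}
We run the scale $t$ either upwards or downwards. The \emph{available} pairs of a graph are its non-edges in the first case and its edges in the second. A pair \emph{arrives}, and is added or deleted, when $t$ passes its weight. For a $B$-diffuse weighting $G_w(t)$ is Markov in either direction, and on $[1/10,9/10]$ the available pairs arrive independently at rates between $c$ and $C$. Fix a direction.

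\begin{Def}
A {\bf state} is a couple $x=(G,G')$ of separating graphs with $Z(G)=Z(G')$ and $\big||G|-|G'|\big|\le2B\eps_nN$. It is mixed if both graphs are. We write $F=G+G'$.

If $e$ is available in $G$, then at most one pair $e'$ available in $G'$ makes $(G+e,G'+e')$ a state. When it exists, we call $e'=\phi_x(e)$ the {\bf response} to $e$. We say that $e$ is {\bf fixed} if $\phi_x(e)$ exists and equals $e$.
\end{Def}

Since $G$ is separating, $\phi_x$ is injective on its domain. In the \emph{copying process}, $G$ evolves as $G_w(t)$ and $G'$ responds to each arrival. The process dies if there is no response, or if its state fails to be mixed at a time in $[1/5,4/5]$.

Let $\Delta_\tau(t,x)$ be the probability that the process started from $x$ at time $t$ dies within time $\tau$. Let $\delta(x)N^2$ be the number of sequences $(e,f)$ of two distinct available pairs for which one of the two successive responses does not exist. Any given sequence forms the next two arrivals, within time $1/N$, with probability at least $c/N^2$. Hence
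\begin{equation}\label{eq:deltas}
\delta(x)\le C\Delta_{1/N}(t,x)\qquad\text{for }t\in[1/5,4/5].
\end{equation}

We also need to recognise a set from the available pairs inside it. Let $G$ be mixed, let $|S|,|S'|\ge q^2n$, and suppose that at most $\theta N$ available pairs are contained in exactly one of $S,S'$. Then
\begin{equation}\label{eq:links}
|S\triangle S'|\le2\theta n/q^3+o(n).
\end{equation}
To see this, apply (M2) to half of $S\setminus S'$ and the rest of $S$, and then exchange $S$ and $S'$. By (M1), links of pairs in mixed graphs have the required size.

\subsection{Copying two steps}

\begin{Lem}\label{lem:two}
Let $x=(G,G')$ be a mixed state and $\delta=\delta(x)$.
\begin{enumerate}[label=(\alph*)]
\item After a suitable relabelling of $G'$, all but $C\delta N$ available pairs are fixed, $|F|\le C\delta N+o(N)$, and all but $C\delta n$ vertices have degree at most $q^3n/10$ in $F$.
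\item With any labelling, all but $C(|F|+\delta N)+o(N)$ available pairs are fixed.
\item There is $c_1>0$ such that if $|F|\le c_1N$, and each vertex of a set $W$ has degree at most $q^3n/10$ in $F$, then all but $C\delta N$ available pairs inside $W$ are fixed.
\end{enumerate}
\end{Lem}

\begin{proof}
Write $\phi=\phi_x$. Say that $e$ and $f$ \emph{commute} if both $(e,f)$ and $(f,e)$ can be copied. The two resulting sets of responses give the same value of $Z$, so they are equal because $G'$ is separating. As $\phi e\ne\phi f$, both equal $\{\phi e,\phi f\}$. The second differences of $Z$ on the two sides then agree. If also $e\cap f=\phi e\cap\phi f=\emptyset$, this yields
\begin{equation}\label{eq:commute}
f\subset L_G(e)\iff\phi f\subset L_{G'}(\phi e).
\end{equation}
For a given $e$ the disjointness conditions exclude only $O(n)$ pairs $f$.

Let $\zeta<q^{11}/10$ be a constant chosen below. Call an available pair \emph{sound} if it commutes with all but $\zeta N$ of the others. Sound pairs have responses, and at most $2\delta N/\zeta$ available pairs are unsound.

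(a) We may assume $\delta\le\zeta^3$, since otherwise the claims are trivial. We first show that for sound $e_1,e_2,e_3$,
\begin{equation}\label{eq:closure}
e_3\subset e_1\cup e_2\iff\phi e_3\subset\phi e_1\cup\phi e_2 .
\end{equation}
Count the available pairs contained in $L_G(e_1)\cap L_G(e_2)$ but not in $L_G(e_3)$. There are none if $e_3\subset e_1\cup e_2$. Otherwise (M1) provides $q^5n$ vertices in the first two links and outside the third, and by (M2) these span at least $q^{11}N/3$ available pairs. The same dichotomy holds in $G'$. By \eqref{eq:commute}, the injectivity of $\phi$, and $|G|=|G'|+o(N)$, the two counts differ by at most $3\zeta N+o(N)$. This proves \eqref{eq:closure}.

Let $W$ be the set of vertices lying in at most $\zeta n$ unsound pairs, so that $|V\setminus W|\le2\delta n/\zeta^2\le2\zeta n$. Every vertex lies in at least $qn$ available pairs. Given $a\in W$, we can therefore choose sound pairs $av$ and $vy$ with $v\in W$ and $y\ne a$. For sound $e$,
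\[
a\in e\iff av\subset e\cup vy\iff\phi(av)\setminus\phi(vy)\subset\phi e.
\]
The set $\phi(av)\setminus\phi(vy)$ is non-empty and lies in at least two different pairs $\phi e$, so it is a single vertex $\pi(a)$. Thus $a\in e$ if and only if $\pi(a)\in\phi e$. Given two vertices of $W$, some sound pair contains just one of them, so $\pi$ is injective. Extend it to a permutation and relabel $G'$ to make it the identity.

Every sound pair inside $W$ is now fixed, so at most $7\delta N/\zeta^2\le7\zeta N$ available pairs are not. Fixed pairs are available in both graphs, whence $|F|\le C\delta N+o(N)$. For sound $e\subset W$, \eqref{eq:commute} and \eqref{eq:links} give $|L_G(e)\triangle L_{G'}(e)|\le18\zeta n/q^3+o(n)$. Given $a\in W$, take $r$ sound pairs $av_1,\dots,av_r$ inside $W$. In either graph, (M1) shows that their links cover all but $(1-q)^rn+r$ of the neighbours of $a$. Hence
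\[
\deg_F(a)\le18r\zeta n/q^3+2(1-q)^rn+o(n).
\]
This is at most $q^3n/10$ if we choose first $r$ and then $\zeta$.

(b) The permutation $\pi$ from (a) satisfies $|G+\pi G|\le|F|+C\delta N+o(N)$. By (M3) it moves at most $C(|F|+\delta N)/n+o(n)$ vertices. The claim follows since $\phi e=\pi e$ for all but $C\delta N$ available pairs.

(c) We may assume $\delta\le c_1$. If $c_1$ is small, (b) shows that all but $\zeta N$ available pairs are fixed. For sound $e\subset W$, \eqref{eq:commute} and \eqref{eq:links} then give $|L_G(e)\triangle L_{G'}(\phi e)|\le q^3n/2$, while the degree bound gives $|L_G(e)\triangle L_{G'}(e)|\le q^3n/5$. By (M1), links of distinct pairs of $G'$ differ in at least $q^3n$ vertices. So $\phi e=e$.
\end{proof}

\subsection{Copying many steps}
A single wrong pair $ab$ is exposed by an arrival at $a$ together with an arrival at $b$, and these need not be consecutive. This is the source of the square in the next bound.

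\begin{Lem}\label{lem:many}
There is a constant $\eta>0$ with the following property. Let $x$ be a mixed state and $t\in[1/4,3/4]$. Suppose that $\tau\le n^{-1/2}$, that $\tau N\to\infty$, and that
\[
\tau N\delta(x)\le\eta,\qquad\Delta_{2\tau}(t,x)\le\eta .
\]
Then, after relabelling $G'$, we have $|F|=o(N)$, and there is a set $U$ of at most $C/(\tau n)$ vertices which meets all but $C/(\tau n)^2$ pairs of $F$.
\end{Lem}

\begin{proof}
The constants $C,c$ below do not depend on $\eta\le1$. Relabel as in Lemma~\ref{lem:two}(a), and let $W$ be the set of vertices of degree at most $q^3n/10$ in $F$. Then $|F|=o(N)$ and $|V\setminus W|\le C\delta(x)n\le C/(\tau n)$.

\emph{Step 1: the copying is usually literal.} Call a step literal if the arriving pair is fixed. Literal steps do not change $F$. If the process is alive at a state $y$ reached by literal steps, then by Lemma~\ref{lem:two}(c) the probability that the next arrival comes within time $\tau$ and is not fixed is at most $C(\delta(x)+\delta(y))$. Sum this over the live states $y$ entered within time $\tau$, whose expected number is at most $C\tau N$.

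From each such $y$, with probability at least $c\delta(y)$ the process dies within two steps and time $1/N$. A death is counted in this way at most twice, so $\EE\sum_y\delta(y)\le C\Delta_{2\tau}(t,x)$. Thus with probability at least $1-C\eta$ the process survives for time $\tau$ and all its steps are literal.

\emph{Step 2: witnesses are unlikely.} Let $R$ and $R'$ be the sets of pairs arriving within times $\tau$ and $\tau/2$. Call a set $A$ of pairs \emph{safe} if $(G+A,G'+A)$ is a state. By Step 1, $R'$ is safe with probability at least $1-C\eta$. A \emph{witness} consists of distinct vertices $a,b,u,v$ with
\[
au,\,bv\in R,\qquad ab\in F\setminus R,\qquad av,\,bu,\,uv\in(G\cap G')\setminus R.
\]
Given a witness and $A\subset R\setminus\{au,bv\}$, the pair $bv$ lies in the link of $au$ in exactly one of $G+A$ and $G'+A$. By \eqref{eq:second}, the sets $A$, $A+au$, $A+bv$ and $A+au+bv$ cannot all be safe. Conditionally on $R$, its elements belong to $R'$ independently, with probabilities in $[c,1-c]$. So if $R$ has a witness, then $R'$ is unsafe with conditional probability at least $c$. It follows that a witness exists with probability at most $C\eta$.

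\emph{Step 3: random vertex sets avoid $F$.} Each available pair lies in $R$ with probability $\asymp\tau$. We may therefore generate $R$ by marking each \emph{ordered} available pair independently with probability $c\tau$, taking the pairs marked in either order, and adding further pairs independently with probabilities $O(\tau)$. Call $a$ \emph{active} if some $(a,u)$ is marked. Vertices are active independently, with probability at least $c\rho$, where $\rho=\min(1,\tau n)$.

Condition on the set of active vertices, and suppose that it contains $a,b\in W$ with $ab\in F$. Choose marked pairs $(a,u)$ and $(b,v)$ uniformly. They are independent and uniform among the available pairs at $a$ and at $b$. By (M1), the degree bounds at $a$ and $b$, and $|F|=o(N)$, the four vertices are distinct and $av,bu,uv\in G\cap G'$ with probability at least $q^5/2$. The conditional probability that one of $ab,av,bu,uv$ lies in $R$ is $O(\tau+1/n)$. So we obtain a witness with probability at least $c$. By Step 2, a random subset of $W$ of density $c\rho$ contains a pair of $F$ with probability at most $C\eta$.

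\emph{Step 4: the structure of $F$.} Let $U_1$ be the set of vertices of degree at least $1/\rho$ in $F[W]$. Expose the random subset in two rounds. If $|U_1|\ge1/\rho$, then with probability at least $c$ the first round contains a vertex of $U_1$ and the second contains one of its neighbours. This is impossible for small $\eta$, so $|U_1|<1/\rho$.

If $\tau n\ge1$, it follows that $U_1$ and $F[W]$ are empty. Otherwise $F_1=F[W\setminus U_1]$ has maximum degree below $1/\rho=1/(\tau n)$. The number $X$ of its pairs inside the random subset then has variance at most $3\EE X$. Since $\PP(X=0)\ge1/2$, we get $\EE X\le6$, that is, $|F_1|\le C/(\tau n)^2$. In both cases take $U=U_1\cup(V\setminus W)$.
\end{proof}

\section{From paths to spaces}

We now rule out all rival filtrations at once. A rival with a short description can survive only if it runs little risk of dying. Section~\ref{sec:copy} will turn this into a shorter description.

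\subsection{The cost of a rival}
Let $\gamma\in(0,1/2)$ be a small constant, to be fixed in the proof of Theorem~\ref{thm:main}. The constants $C,c$ will not depend on it. Choose an integer $r$ with $(1-q)^r<\gamma/2$, and put $h(\gamma)=-\gamma\log\gamma-(1-\gamma)\log(1-\gamma)$.

\begin{Def}
Given graphs $G,G'$, a vertex is {\bf predictable} if its neighbourhood in $G'$ differs in at most $\gamma n$ places from $L_G(e_1)\cup\dots\cup L_G(e_r)$ for some pairs $e_1,\dots,e_r$. The {\bf cost} of $(G,G')$ is
\[
\kappa(G,G')=\sqrt n+\min_{U\subset V}\Big[\log\binom N{m(U)}+2h(\gamma)\,n|U|+n\,u_0(U)\Big],
\]
where $m(U)$ counts the pairs of $G+G'$ disjoint from $U$, and $u_0(U)$ counts the unpredictable vertices of $U$.
\end{Def}

Given $G$ and the numbers $m$, $u=|U|$ and $u_0$, there are at most $\binom Nm\big(2nN^re^{h(\gamma)n}\big)^u2^{nu_0}$ possibilities for $G'$. Since $2nN^r\le e^{h(\gamma)n}$ for large $n$,
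\begin{equation}\label{eq:kraft}
\sum_{G'}e^{-\kappa(G,G')}\le n^4e^{-\sqrt n}.
\end{equation}

\begin{Lem}\label{lem:survive}
With probability $1-o(1)$, a $B$-diffuse weighting $w$ has the following property. Let $s\ne s'$ be grid times, and let $(G_w(s),G')$ be any state, of cost $\kappa$, from which the copying process $x(t)$ driven by $w$ survives until $s'$.
\begin{enumerate}[label=(\alph*)]
\item For every positive multiple $\tau\le1$ of $1/N$,
\[
\int\Delta_\tau(t,x(t))\,\mrd t\le\tau\kappa,
\]
where the integral is over the times between $s$ and $s'$ at distance at least $\tau$ from $s'$.
\item Suppose that $s,s'\in[1/5,4/5]$. Let $U\subset V$ and $\lambda\in\{1,\dots,n\}$, and let $\mathcal R$ be the set of states with $\delta>1/\lambda$, where $\delta$ may be defined using either direction. Let $Y$ be the time spent in $\mathcal R$, and $X$ the number of steps which start in $\mathcal R$ and whose response meets $U$. Then
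\[
\lambda X\le Ce^\lambda n|U|\,Y+\kappa+n.
\]
\end{enumerate}
\end{Lem}

\begin{proof}
Fix all the parameters, condition on $G_w(s)$, and fix $G'$.

For (a), let $t_0,t_1,\dots$ be the times in the range of integration at distances $\theta,\theta+\tau,\dots$ from $s$, where $0\le\theta<\tau$. The Markov property and $e^\Delta(1-\Delta)\le1$ give
\[
\EE\Big[\exp\Big(\sum_j\Delta_\tau(t_j,x(t_j))\Big);\ \text{alive at }s'\Big]\le1 .
\]
Averaging over $\theta$ and using Jensen's inequality replaces the sum by $\tau^{-1}\int\Delta_\tau\,\mrd t$. So the process survives and violates (a) with probability at most $e^{-\kappa}$.

For (b), the injectivity of $\phi_x$ shows that at most $n|U|$ available pairs have a response meeting $U$. Hence $\exp(\lambda X-Ce^\lambda n|U|Y)$, stopped at death, is a supermartingale in the end time. So (b) is violated with probability at most $e^{-\kappa-n}$.

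Now sum over $G'$ using \eqref{eq:kraft}, over the $2^n$ sets $U$ in (b), and over the polynomially many choices of the other parameters.
\end{proof}

\subsection{Reconstruction}

\begin{Thm}\label{thm:main}
Under Assumption~\ref{ass}, there are numbers $\eps_n\to0$ and Borel sets $\Omega_n$ of weightings, depending only on $B$ and $D$, with the following properties.
\begin{enumerate}
\item $\PP(w\in\Omega_n)\to1$, uniformly over all $B$-diffuse laws.
\item If $w,w'\in\Omega_n$ have the same Euler curve on $[\eps_n,1-\eps_n]$, then there is a permutation $\pi$ of $V$ such that
\[
G_{w'}(t)=\pi G_w(t)\qquad\text{for all }t\in[\eps_n,1-\eps_n].
\]
In particular $\max_e|w_e-w'_{\pi e}|\le\eps_n$, so the two metric spaces are within Gromov--Hausdorff distance $\eps_n/2$.
\end{enumerate}
\end{Thm}

\begin{proof}
Let $\Omega_n$ be the set of regular $w$ for which (2) holds against every regular $w'$. This set is semialgebraic. By Lemma~\ref{lem:regular}, it suffices to show that it contains every regular $w$ with the property in Lemma~\ref{lem:survive}. So take such a $w$, and a regular $w'$ with the same Euler curve on $[\eps_n,1-\eps_n]$.

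By separation, every weight of $w$ or $w'$ in $(\eps_n,1-\eps_n]$ is a jump of the common curve. By \eqref{eq:growth}, both graphs have at most $2B\eps_nN$ edges at time $\eps_n$. Hence $x(t)=(G_w(t),G_{w'}(t))$ is a surviving trajectory of the copying process on $[\eps_n,1-\eps_n]$, in either direction and under any relabelling of $w'$. At a state $(G,G)$ the only possible response to $e$ is $e$. It is therefore enough to find \emph{one} time in this interval at which the two graphs are isomorphic.

\emph{Step 1: the cheapest time.} Choose a grid time $s\in[1/4,3/4]$ and a relabelling of $w'$ which together minimise the cost of $x(s)$, and call the minimum $\kappa$. We claim that $\kappa=o(N)$. Indeed $x(\eps_n)$ has cost $o(N)$, as one sees by taking $U=\emptyset$. Lemma~\ref{lem:survive}(a) and \eqref{eq:deltas} then give a time in $[1/3,2/3]$ at which $\delta=o(1)$. By Lemma~\ref{lem:two}(a), some relabelling at that time has $|F|=o(N)$, and hence cost $o(N)$.

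\emph{Step 2: quiet times.} Run the process from $s$ towards the farther end of $[1/4,3/4]$, and call this direction forwards. Let $\tau$ be the largest multiple of $1/N$ not exceeding $c_0/\kappa$, for a small constant $c_0$. Since $\sqrt n\le\kappa=o(N)$, we have $\tau\le n^{-1/2}$ and $\tau N\to\infty$. Call $t$ \emph{quiet} if
\[
\Delta_{1/N}(t,x(t))\le50\kappa/N\qquad\text{and}\qquad\Delta_{2\tau}(t,x(t))\le100\tau\kappa.
\]
By Lemma~\ref{lem:survive}(a), the times at most $1/5$ ahead of $s$ which are not quiet have measure at most $1/25$. So there are quiet times $t$ and $t'$ ahead of $s$, at distances in $[0.01,0.06]$ and $[0.15,0.2]$ respectively.

If $c_0$ is small, Lemma~\ref{lem:many} applies at quiet times. After relabelling, at time $t$ we have $|F|=o(N)$ and a set $U$ with
\begin{equation}\label{eq:U}
|U|\le C_1\kappa/n,\qquad m(U)\le C_1\kappa^2/n^2,
\end{equation}
where $C_1\ge1$ depends only on $B$. We now fix $\gamma$ so that $2h(\gamma)C_1\le1/2$.

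If $C_1\kappa<n$, then \eqref{eq:U} forces $U=\emptyset$ and $F=\emptyset$, and we are done. Suppose instead that $n\le C_1\kappa$. Since $\kappa=o(N)$,
\begin{equation}\label{eq:small}
\sqrt n+\log\binom N{m(U)}\le\sqrt n+C\frac{\kappa^2}N\log\frac N\kappa=o(\kappa).
\end{equation}
The same estimates at $t'$ show that some relabelling of $x(t')$ has cost at most $C\kappa$. We shall prove that only $o(\kappa/n)$ vertices of $U$ are unpredictable at time $t$. By \eqref{eq:U} and \eqref{eq:small}, the cost of $x(t)$ is then at most $\kappa/2+o(\kappa)$. As this state also occurs at a grid time in $[1/4,3/4]$, that contradicts the minimality of $\kappa$.

\emph{Step 3: few steps at $U$ are rough.} Let the integer $\lambda$ tend to infinity so slowly that $e^\lambda\kappa/N\to0$. Call a state \emph{rough} if $\delta>1/\lambda$ in the forward direction. By Lemma~\ref{lem:survive}(a) and \eqref{eq:deltas}, the process spends time at most $C\lambda\kappa/N$ in rough states within distance $1/4$ ahead of $s$.

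Move $t'$ to a neighbouring grid time with the same state. Apply Lemma~\ref{lem:survive}(b) twice, forwards from $s$ to $t'$ and backwards from $t'$ to $s$. Each time use the cheapest labelling at the starting point and transport $U$ accordingly; roughness does not depend on the labelling. The first application counts the steps leaving a rough state, and the second those entering one. Together they show that at most
\[
Ce^\lambda\kappa^2/N+C\kappa/\lambda=o(\kappa)
\]
steps between $s$ and $t'$ have a response meeting $U$ and a rough state at one of their ends.

\emph{Step 4: most vertices of $U$ are predictable.} Consider the interval of length $\alpha$ ahead of $t$, where $\alpha<0.05$ is a small constant depending on $\gamma$. By \eqref{eq:growth}, each neighbourhood in either graph changes in at most $2B\alpha n$ places during this interval, so $|F|\le C\alpha N$ throughout. Also by \eqref{eq:growth}, each $a\in U$ lies in at least $\alpha n/(2B)$ responses. By Step 3, all but $o(\kappa/n)$ vertices $a\in U$ therefore lie in the responses $av_1,\dots,av_r$ to some arrivals $e_1,\dots,e_r$ whose steps have no rough end.

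Consider such a step, from $(G,G')$ to $(G+e_i,G'+av_i)$. By Lemma~\ref{lem:two}(b), all but $C\alpha N$ available pairs $f$ are fixed at both states. For these $f$, the second difference of $Z$ at $G$ along $e_i,f$ equals that at $G'$ along $av_i,f$. So, with $O(n)$ further exceptions, $f\subset L_G(e_i)$ if and only if $f\subset L_{G'}(av_i)$. By \eqref{eq:links} these two links differ in at most $C\alpha n$ vertices. The same then holds for the graphs at time $t$, with a larger $C$.

By (M1), at time $t$ the links of $av_1,\dots,av_r$ in $G_{w'}(t)$ cover all but $\gamma n/2+r$ neighbours of $a$. This neighbourhood thus differs from the union of the links of $e_1,\dots,e_r$ in $G_w(t)$ in at most $\gamma n/2+r+Cr\alpha n$ places. For small $\alpha$ the vertex $a$ is predictable, which gives the required contradiction.
\end{proof}

\subsection{Uniqueness among all order types}
For the uniform law, a count of orbits removes every hypothesis on the rival. Given an order type, recall that $G_j$ consists of its first $j$ pairs, and call $(1-Z_{D+1}(G_j))_{j=1}^N$ its \emph{Euler sequence}.

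\begin{Thm}\label{thm:order}
Let $40\le D\le\infty$. There is a sequence $\eps_n\to0$ such that all but a fraction $o(1)$ of the order types on $n$ points have the following property. For every order type $(G_j')$ with the same Euler sequence, there is a permutation $\pi$ of $V$ with $G_j'=\pi G_j$ whenever $\eps_nN\le j\le(1-\eps_n)N$.
\end{Thm}

\begin{proof}
Take $B=1$, so that the order type of $w$ is uniform and independent of the sorted weights. By Theorem~\ref{thm:main} and Fubini's theorem, we can fix sorted weights $t_j$ with $|t_j-j/N|\le n^{-1/2}$ for which a fraction $1-o(1)$ of the order types give weightings in $\Omega_n$.

A \emph{chain} is the restriction of $(G_j)$ to $\eps_nN/2\le j\le(1-\eps_n/2)N$. Let $\mathcal C$ be the set of chains; each comes from equally many order types. Call a chain \emph{good} if it comes from one of the above weightings in $\Omega_n$. Two good chains with the same Euler characteristics agree at some index after relabelling, by Theorem~\ref{thm:main}. Their graphs are separating, so they then agree at every index. Thus at least $(1-o(1))|\mathcal C|/n!$ orbits of the symmetric group on $\mathcal C$ contain a good chain, and these orbits have pairwise different Euler sequences.

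A permutation moving $i$ vertices fixes a uniformly random graph with probability at most $2^{-i(n-2)/6}$, by the count of couples in Lemma~\ref{lem:regular}. Conditioning the graph to have $\lfloor N/2\rfloor$ edges costs a factor at most $N+1$. By Burnside's lemma, the total number of orbits is therefore at most
\[
\frac{|\mathcal C|}{n!}\Big(1+(N+1)\sum_{i\ge2}n^i2^{-i(n-2)/6}\Big)=(1+o(1))\frac{|\mathcal C|}{n!}.
\]
So only $o(|\mathcal C|/n!)$ orbits contain no good chain, and each shares its Euler sequence with at most one orbit that does. The orbits which are not determined by their Euler sequence thus contain $o(|\mathcal C|)$ chains in all.
\end{proof}

\begin{Rem}\label{rem:sharp}
Some loss at the ends is unavoidable, since exchanging the two smallest distances never changes the Euler curve. A lower bound on $D$ is needed too. For $D\le3$, a jump is an affine function of the numbers of vertices and edges in a link. By the bounded differences inequality, for almost all order types every jump lies within $n^{3/2}\log n$ of a value depending only on $j$. This leaves $n^{(3/2+o(1))N}$ Euler sequences, too few for the $n^{(2-o(1))N}$ orbits of chains.
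\end{Rem}

\section{Statistical learning}

The universality theorem of~\cite{CNO} concerns functions on the quotient of barcode space by the chosen embedding. Theorem~\ref{thm:main} shows that, for diffuse data, passing to this quotient costs very little even for the Euler embedding. Let $\iota_\chi(w)$ be the piecewise linear interpolation of $\chi_w$ at $0$, $1$ and the finite endpoints of the barcode of the filtered $D$-skeleton. Let $\Phi_\chi(w)$ be the signature of the path $t\mapsto(t,\iota_\chi(w)(t))$.

\begin{Cor}\label{cor:universal}
Under Assumption~\ref{ass}, let $w$ be $B$-diffuse. Let $f$ be any bounded Borel function of $(G_w(t))_{\eps_n\le t\le1-\eps_n}$ which is invariant under relabelling. For each $\theta>0$ there is a finite linear combination $\ell$ of signature coordinates such that
\[
\PP\big(|f-\langle\ell,\Phi_\chi(w)\rangle|>\theta\big)\le\theta+\PP(w\notin\Omega_n).
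\]
\end{Cor}

\begin{proof}
The signature determines the moments $\int t^j\,\mrd\iota_\chi(w)$, and hence the path, which starts at $n$. Almost surely, consecutive non-horizontal segments of this path have different slopes. On $\Omega_n$, its corners in $[\eps_n/2,1-\eps_n/2]$ are then exactly the weights in that interval, so it determines $\chi_w$ on $[\eps_n,1-\eps_n]$. By Theorem~\ref{thm:main}, $f$ agrees almost surely on $\Omega_n$ with a bounded measurable function of $\Phi_\chi(w)$. For fixed $n$ the variables $\langle\ell,\Phi_\chi(w)\rangle$ are bounded, and by the shuffle identity they form a unital algebra. They are therefore dense in $L^2$ of the $\sigma$-algebra which they generate.
\end{proof}

Next let $d$ be any metric on $V$ of diameter at most $1$. Suppose that we observe the dissimilarities $\tilde d_e=d_e+\xi_e$, where the $\xi_e$ are independent with density $e^{-|y|/\sigma}/(2\sigma)$ for a fixed $\sigma>0$. If $\Psi$ is the distribution function of the noise, then $w_e=\Psi(\tilde d_e)$ is $e^{1/\sigma}$-diffuse. For $40\le D<\infty$, Theorem~\ref{thm:main} thus recovers the filtration of $\tilde d$ from its Euler curve on a range of scales which exhausts $\RR$ as $n\to\infty$, by a rule independent of $d$.

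\begin{Cor}\label{cor:mm}
Fix $40\le D<\infty$ and $\sigma>0$. Take two compact metric spaces of diameter at most $1$, each with a fully supported probability measure, which admit no measure-preserving isometry. From each, sample $n$ independent points, add noise to the distances as above, and compute the Euler curve. Then the total variation distance between the laws of the two curves tends to $1$.
\end{Cor}

\begin{proof}
By Gromov's reconstruction theorem~\cite[Ch.~$3\frac12$]{Gromov}, for some $k$ the distance matrices of $k$ independent points have different laws in the two spaces. The laws remain different after adding the noise, since its characteristic function has no zeros. So some compactly supported continuous function of the noisy $k$-point matrix has different expectations in the two spaces. Its average over all $k$-tuples of distinct sample points has variance $O(1/n)$, and so converges in probability to that expectation. Applying Theorem~\ref{thm:main} conditionally on the sample, we see that with probability $1-o(1)$ this average equals a function of the Euler curve, the same function for both spaces.
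\end{proof}

\section{Conclusion}

We have shown that, on generic order types and noisy data, the coarsest persistence path is very nearly a complete invariant. Three points summarise the outcome.

\begin{description}
\item[Discriminative power] In the models considered, and away from the extreme scales, the Euler path, the Betti path, the barcode and the filtration itself carry the same information with high probability.
\item[Computability] One integer-valued curve, obtained in polynomial time by counting simplices, already carries all of it.
\item[Limitations] For $B>1$ we treat skeleta of fixed dimension only, because Lemma~\ref{lem:coeff} controls the cancellation in the full alternating sum only when the edge probabilities are equal. Noiseless low-dimensional point clouds lie outside our models. It remains open whether decoding can be done in polynomial time, and what the least admissible $D$ is; Remark~\ref{rem:sharp} places it between $4$ and $40$.
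\end{description}

\end{document}
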